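\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tot}[1]{[\![#1]\!]}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Implicit Bias of Stochastic Adam\\ on Separable Distributions}
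\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full-batch Adam without a stability constant maximizes the $\ell_\infty$-margin on separable data, but this bias can disappear when a finite training set is processed one example at a time. We study the one-pass regime, where each mini-batch is drawn afresh from a separable distribution with a bounded density. We prove that whenever Adam fits such a distribution, it is asymptotically a perceptron that adds the sign vectors of the hardest examples. This holds for every batch size, with constant or diminishing learning rates. When the signed examples have strictly convex support, the $\ell_\infty$ bias is restored. In particular, with the exponential loss, any batch size, any constant learning rate and any initialization, the normalized margin converges almost surely to the maximum $\ell_\infty$-margin of the distribution. For ellipsoidal supports we obtain a polynomial margin rate and the exact exponent of the loss. Without convexity, the bias can fail for all batch sizes at once.
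\end{abstract}

\section{Introduction}

On separable data many classifiers have zero error, and the optimizer decides which one is learned. Gradient descent selects the maximum $\ell_2$-margin direction \citep{soudry}, and mini-batch sampling does not change this choice \citep{nacson}. For Adam \citep{kingma}, \citet{zhang} proved that the full-batch iterates maximize the $\ell_\infty$-margin, provided that the stability constant is zero and the learning rate tends to zero. They left the stochastic case open. This case matters because Adam is almost always run with mini-batches.

The closest result since then is that of \citet{baek}. They study Adam cycling through a finite data set one example at a time. They construct data on which its limit is the $\ell_2$-margin solution. For general data they analyze a proxy for the limit $\beta_2\to1$, whose limiting direction, when it exists, solves a data-dependent fixed-point problem. This suggests that the $\ell_\infty$ bias belongs to the full-batch regime.

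We show that the answer changes when examples are not reused, as in one-pass training. As the weights grow, the losses of fresh examples spread over more and more orders of magnitude. Eventually no fixed batch size and no fixed $\beta_2$ can average them. The moments of Adam are then dominated by a single example, and the weights move appreciably only when a new example takes over. We call these steps \emph{records}. Our main results can be summarized as follows.

\begin{theorem}[Simplified version of Theorems~\ref{thm:rep} and~\ref{thm:margin}]
Let $z=yx$ have a bounded density with compact, linearly separable support $K$. Run Adam with fresh mini-batches of any fixed size, $\beta_1^2<\beta_2$, and the logistic or exponential loss.
\begin{enumerate}[label=(\roman*)]
\item Almost surely on the event that the loss tends to zero uniformly on $K$,
\[
w_t=A\sum_{\text{records }s<t}\eta_s\big(\sign(z_s)+\text{error}_s\big).
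\]
Here $A$ depends only on $\beta_1,\beta_2$, and $z_s$ is the hardest example of batch $s$. The weighted average of the errors tends to zero, and in the same average $z_s$ approaches the smallest normalized margin in all of $K$.
\item If $K$ is strictly convex, then almost surely on this event
\[
\lim_{t\to\infty}\min_{z\in K}\frac{\la w_t,z\ra}{\|w_t\|_\infty}=\max_{\|w\|_\infty\le1}\min_{z\in K}\la w,z\ra .
\]
For the exponential loss and any constant learning rate, the event has probability one.
\end{enumerate}
\end{theorem}

\begin{itemize}[leftmargin=*]
\item We identify the law governing one-pass Adam on every such distribution. Full-batch Adam follows \emph{the sign of an average} of the hardest examples. One-pass Adam follows \emph{an average of their signs}. The resulting condition on limiting directions involves only the support (Corollary~\ref{cor:limit}). We analyze the actual discrete algorithm, and the two main theorems do not assume that its direction converges.
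\item For strictly convex supports the two laws agree, so the $\ell_\infty$ bias holds even at batch size one. It needs neither a vanishing learning rate nor $\beta_1\le\beta_2$, both of which are assumed in the full-batch theorem.
\item For ellipsoidal supports and a constant learning rate, the margin converges at a polynomial rate and the population loss is $\exp(-t^{(d+3)/(2d+4)+o(1)})$ (Corollary~\ref{cor:rate}).
\item A geometric condition is necessary. For a union of two balls, the margin reached can be an arbitrarily small fraction of the optimum, whatever the batch size (Section~\ref{sec:examples}).
\end{itemize}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for $\|\cdot\|_\infty$ and $a[k]$ for the $k$-th entry of a vector $a$. Products, quotients, roots and signs of vectors are entrywise. We set $\Sign(z)=\{s\in[-1,1]^d:\la s,z\ra=\|z\|_1\}$, and $\Sign(S)=\bigcup_{z\in S}\Sign(z)$ for a set $S$. The letter $C$ denotes finite constants that may change from line to line. They may depend on the distribution, the batch size, $\beta_1,\beta_2,\eta_0$ and parameters declared fixed, but not on time or on the scales $R$ and $r$ used below.

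\section{Additional Related Work}

\textbf{Implicit bias of Adam.} Steepest descent maximizes the margin in its own norm \citep{gunasekar}. With a fixed positive stability constant, Adam eventually has the Euclidean bias \citep{wang}, and \citet{fanszep} quantify this transition. \citet{xie} relate AdamW to $\ell_\infty$-constrained optimization. The theorem of \citet{zhang} has been extended to multiclass data \citep{fan} and, in continuous time and assuming directional convergence, to smooth homogeneous networks \citep{gronicha}. For deep models the conclusion depends on the schedule \citep{gronichb}. These $\ell_\infty$ results use full gradients. With mini-batches, \citet{baek} prove an $\ell_\infty$ bias for Signum, and \citet{cattaneo} compute how sampling noise enters the implicit regularization terms of Adam.

\textbf{Non-convergence.} Averaging normalized gradients can produce a direction of ascent, both for Adam \citep{reddi} and for sign descent \citep{karimireddy}. Our negative examples use this familiar obstruction. On a fixed finite sum it can be controlled by taking $\beta_2$ close to one \citep{zhangconv}. In our examples it persists for every $\beta_2$.

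\textbf{Related techniques.} That a sum of widely spread terms is governed by its largest term is classical \citep{darling,benarous}. Our records are a state-dependent analogue of records with a linear trend \citep{ballerini}. Adding the hardest example is the MinOver perceptron rule \citep{krauth}, and the rule we find is its sign version. We remove momentum with the usual shifted iterate \citep{ghadimi}. The final comparison of margin growth with norm growth follows the pattern of \citet{gunasekar} and \citet{zhang}.

\section{Problem Settings}

Let $(x,y)\in\RR^d\times\{\pm1\}$ be a random example. Let $\mu$ be the law of $z=yx$, and $K$ its support. The population loss is $\cR(w)=\EE\,\ell(\la w,z\ra)$, where $\ell$ is $\ell_{\exp}(s)=e^{-s}$ or $\ell_{\log}(s)=\log(1+e^{-s})$.

Fix a batch size $b\ge1$. At step $t$ we draw fresh independent samples $z_{t,1},\dots,z_{t,b}$ from $\mu$ and set $\cR_t(w)=b^{-1}\sum_j\ell(\la w,z_{t,j}\ra)$. From $w_0$ and $m_{-1}=v_{-1}=0$, Adam computes
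\begin{align*}
m_t&=\beta_1m_{t-1}+(1-\beta_1)\nabla\cR_t(w_t),\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)\nabla\cR_t(w_t)^2,\\
w_{t+1}&=w_t-\eta_t\,m_t/\sqrt{v_t}.
\end{align*}
This is the iteration of \citet{zhang} with stochastic gradients. In particular, it has no stability constant. Under our assumptions the denominators are almost surely positive (Lemma~\ref{lem:anti}). We write $\cF_t$ for the $\sigma$-field generated by the batches before step $t$.

The unnormalized margin, the set of hardest examples and the maximum $\ell_\infty$-margin are
\[
h(w)=\min_{z\in K}\la w,z\ra,\qquad H(w)=\argmin_{z\in K}\la w,z\ra,\qquad \gamma=\max_{\|w\|\le1}h(w).
\]
We say that Adam \emph{fits} the distribution on the event
\[
\cE=\{h(w_t)\to\infty\}=\Big\{\max_{z\in K}\ell(\la w_t,z\ra)\to0\Big\}.
\]
For a finite data set this would be the event that the training loss tends to zero.

\section{Main Results}

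The next three assumptions are in force throughout.

\begin{assumption}\label{as:sep}
The support $K$ is compact and $\gamma>0$. We set $B=\max_{z\in K}\|z\|_1$.
\end{assumption}

\begin{assumption}\label{as:dens}
The measure $\mu$ has a bounded Lebesgue density.
\end{assumption}

Assumption~\ref{as:dens} is what separates our setting from a finite data set.

\begin{assumption}\label{as:hyper}
We have $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. The learning rates are positive and non-increasing, and $\sum_t\eta_t=\infty$.
\end{assumption}

Constant learning rates of any size are allowed. Define
\[
\kappa=\tfrac12\log(1/\beta_2),\qquad \rho=\frac{\beta_1}{\sqrt{\beta_2}},\qquad A_0=\frac{1-\beta_1}{\sqrt{1-\beta_2}},\qquad A=\frac{A_0}{1-\rho}.
\]
Let $\varphi=-\log(-\ell')$, so that $\varphi(s)=s$ or $\varphi(s)=\log(1+e^s)$. Let $z_t$ be the member of batch $t$ with the smallest margin, and put
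\[
Y_t=\varphi(\la w_t,z_t\ra),\qquad e^{-2T_t}=\sum_{s<t}\beta_2^{t-s}e^{-2Y_s},\qquad I_t=\one\{Y_t<T_t\},\qquad \Lambda_t=A\sum_{s<t}\eta_sI_s,
\]
with $T_0=\infty$. Step $t$ is a \emph{record} if $I_t=1$, that is, if its hardest example outweighs the whole discounted past. The sum $\Lambda_t$ is a clock that advances only at records. Finally, let $\Delta_t=(\la w_t,z_t\ra-h(w_t))/\|w_t\|$, with $\Delta_t=0$ if $w_t=0$. This measures how far $z_t$ is from being hardest in $K$.

\begin{theorem}\label{thm:rep}
For either loss and every $b\ge1$, almost surely on $\cE$ we have $\Lambda_t\to\infty$ and
\[
w_t=A\sum_{s<t}\eta_sI_s\sign(z_s)+o(\Lambda_t),\qquad\qquad \sum_{s<t}\eta_sI_s\Delta_s=o(\Lambda_t).
\]
\end{theorem}

To leading order, each record contributes the sign vector of one example, and all other examples contribute nothing. This constrains the possible limits.

\begin{corollary}\label{cor:limit}
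Almost surely on $\cE$, if $w_t/\|w_t\|$ converges to some $\hat w$, then
\begin{equation}\label{eq:law}
c\,\hat w\in\conv\big(\Sign(H(\hat w))\big)\qquad\text{for some }c\in[0,1].
\end{equation}
\end{corollary}

For comparison, the minimax theorem gives $\gamma=\min_{z\in\conv K}\|z\|_1$. Hence a vector with $\|\hat w\|=1$ maximizes the $\ell_\infty$-margin if and only if
\begin{equation}\label{eq:kkt}
\hat w\in\Sign\big(\conv(H(\hat w))\big).
\end{equation}
Fresh sampling thus exchanges the sign and the convex hull. Their order does not matter when the hardest example is unique, which the next assumption guarantees.

\begin{assumption}\label{as:convex}
The set $\conv K$ is strictly convex: its boundary contains no line segment.
\end{assumption}

This covers the signal-plus-noise model $x=y(\bar x+\zeta)$ when the support of the noise $\zeta$ is an ellipsoid or an $\ell_q$-ball with $1<q<\infty$. An example is a symmetric Gaussian mixture truncated to ellipsoids. The density of $\zeta$ need not be symmetric.

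\begin{theorem}\label{thm:margin}
Let Assumption~\ref{as:convex} hold, and let $b\ge1$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item For either loss, almost surely on $\cE$, we have $h(w_t)/\|w_t\|_\infty\to\gamma$. If the maximum $\ell_\infty$-margin solution $w^*$ is unique, then also $w_t/\|w_t\|_\infty\to w^*$.
\item Let the learning rate be any positive constant and let $w_0$ be arbitrary. Then $\PP(\cE)=1$ for $\ell_{\exp}$, and $\PP(\cE)>0$ for $\ell_{\log}$.
\item Fix $w$ with $h(w)>0$ and let $w_0=rw$. For either loss and every schedule, $\PP(\cE)\ge1-Cr^{-1/5}$.
\end{enumerate}
\end{theorem}

For the exponential loss and a constant learning rate, the theorem makes no assumption on the trajectory. For the logistic loss, or for diminishing learning rates, we do not prove that $\cE$ has probability one. A hypothesis that the loss tends to zero also appears in \citet{baek} and \citet{gronichb}.

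\begin{corollary}\label{cor:rate}
Suppose that $K$ is a solid ellipsoid and the density is bounded away from zero on $K$. Let $\eta_t=\eta_0(t+1)^{-a}$ with $a\in[0,1)$. For either loss, almost surely on $\cE$,
\[
\log\frac1{\cR(w_t)}=t^{\frac{(1-a)(d+3)}{2d+4}+o(1)},\qquad\qquad 0\le\gamma-\frac{h(w_t)}{\|w_t\|_\infty}\le t^{-\frac{1-a}{2d+4}+o(1)}.
\]
\end{corollary}

The loss exponent is exact. We do not claim that the margin exponent is. It deteriorates with $d$ because examples near the hardest point of $K$ are rare in high dimension.

The results also describe a finite phase of training on large data sets. Sampling $t$ batches with replacement from $n$ independent examples can be coupled with fresh sampling, except on an event of probability at most $(bt)^2/n$. Moreover, $w_t$ is almost surely continuous in a stability constant $\epsilon$ at $\epsilon=0$. So consider the exponential loss in Theorem~\ref{thm:margin}(ii), and fix $\delta>0$ and a large enough $t$. For all large $n$ and small $\epsilon$, the normalized margin at step $t$ exceeds $\gamma-\delta$ with probability at least $1-\delta$.

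\section{Examples}\label{sec:examples}

The following examples hold for every batch size and all hyperparameters in Assumption~\ref{as:hyper}. All balls are Euclidean.

\textbf{One ball: the clipped mean.} Let $K$ have center $\bar x$ and radius $s<\|\bar x\|_2$. Let $\bar x_\tau$ be $\bar x$ with its entries clipped to $[-\tau,\tau]$, where $\tau$ is chosen so that $\|\bar x_\tau\|_2=s$. The hardest point for $w^*=\bar x_\tau/\tau$ is $\bar x-\bar x_\tau$, and $w^*\in\Sign(\bar x-\bar x_\tau)$. By \eqref{eq:kkt}, $w^*$ is optimal. It is unique because the ball has only one supporting hyperplane at that point. On $\cE$, Adam therefore converges in direction to the clipped vector $\bar x_\tau$. The maximum $\ell_2$-margin direction is $\bar x$.

\textbf{Two balls: an arbitrarily small margin.} For $\delta\in(0,1)$, let $K$ be the union of the balls of radius $\delta/2$ around $(\delta,2,-1)$ and $(\delta,-1,2)$. Then $\gamma\ge h((1,1,1))\ge1$. The only sign vectors are $(1,1,-1)$ and $(1,-1,1)$. On $\cE$, Theorem~\ref{thm:rep} gives $\|w_t\|\sim w_t[1]\sim\Lambda_t$ and $w_t[2]+w_t[3]=o(\Lambda_t)$. Averaging the margins of the two centers yields
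\[
\limsup_{t\to\infty}h(w_t)/\|w_t\|\le\delta\le\delta\gamma .
\]

\textbf{Three balls: no fit.} Let $K$ be the union of the balls of radius $1/2$ around $(3,-1,-1)$ and its two cyclic shifts. The vector $(1,1,1)$ separates $K$, but every sign vector has coordinate sum $-1$. On $\cE$, averaging the margins of the three centers would give $h(w_t)\le-\Lambda_t/3+o(\Lambda_t)\to-\infty$. Hence $\PP(\cE)=0$.

\section{Proof Sketch for Theorems~\ref{thm:rep} and~\ref{thm:margin}}\label{sec:sketch}

The full-batch proof shows that $m_t$ and $\sqrt{v_t}$ track the current gradient. That is false here, so we compare Adam with the record process instead. All lemmas of this section are proved in Appendix~\ref{app:lemmas}. Define
\[
g_t=-b\nabla\cR_t(w_t),\qquad N_t=\Big(\sum_{s\le t}\beta_2^{t-s}g_s^2\Big)^{1/2},\qquad \theta_t=\frac{g_t}{N_t},\qquad u_t=-\frac{m_t}{\sqrt{v_t}},\qquad\sigma_t=\sign(z_t),
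\]
with $u_{-1}=N_{-1}=0$. Directly from the definitions,
\begin{equation}\label{eq:basic}
\|g_t\|\le bBe^{-Y_t},\qquad \sqrt{\beta_2}\,\|N_{t-1}\|\le bBe^{-T_t},\qquad e^{-2T_{t+1}}=\beta_2\big(e^{-2T_t}+e^{-2Y_t}\big).
\end{equation}
Let $P_t(x)=\PP(Y_t\le x\mid\cF_t)$, and let $U_t=P_t(Y_t)$ be the quantile of $Y_t$. We collect all errors in
\[
\xi_t=\eta_t\big(\|\theta_t-I_t\sigma_t\|+\|\theta_t\|\,\|u_{t-1}\|+I_tU_t\big)+(\eta_t-\eta_{t+1}).
\]

\noindent\textbf{Step 1. Removing the momentum.} Momentum spreads the effect of a record over the following steps. The shifted iterate $\tilde w_t=w_t+\frac{\rho}{1-\rho}\eta_tu_{t-1}$ accounts for this effect at once.

\begin{lemma}\label{lem:path}
We have $\|u_t\|\le A$ and $\|\tilde w_{t+1}-\tilde w_t-A\eta_tI_t\sigma_t\|\le C\xi_t$. For all $t_0\le t_1$,
\begin{equation}\label{eq:usum}
\sum_{t_0\le t<t_1}\eta_t\big(\|u_t\|+\|u_{t-1}\|\big)\le C+C\sum_{t_0\le t<t_1}\eta_t\|\theta_t\|.
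\end{equation}
\end{lemma}

In particular $\xi_t\le C$ and $\|\tilde w_t-w_t\|\le C$, and for $t\ge t_0$,
\begin{equation}\label{eq:norm}
\|w_t-w_{t_0}\|\le\Lambda_t-\Lambda_{t_0}+C\sum_{t_0\le s<t}\xi_s+C.
\end{equation}

\noindent\textbf{Step 2. Records are rare when the weights are large.} Fix $\lambda\in(0,1)$. For a large scale $R$, put $L=20\log R$ and $J=\lceil\sqrt R\rceil$. We use three terms.
\begin{itemize}[leftmargin=*]
\item A vector $w$ is \emph{spread} if $\|w\|\ge\lambda R$ and, in the case of the logistic loss, $h(w)\ge0$.
\item Step $s$ is \emph{degenerate} if $\min_k|g_s[k]|\le R^{-8}e^{-Y_s}$.
\item Time $t\ge J$ is \emph{ready} if, for $s\in[t-J,t)$, every $w_s$ is spread, no step is degenerate, and some $U_s\le L/\sqrt R$.
\end{itemize}

\begin{lemma}\label{lem:rare}
Let $p=CL/\sqrt R$ with $C$ sufficiently large, and let $R$ be large. At every ready time,
\[
P_t(T_t+2L)\le p,\qquad\EE\big[\|\theta_t\|\mid\cF_t\big]\le p.
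\]
Given $\cF_{t-J}$, the probability that $w_{t-J},\dots,w_{t-1}$ are spread and $t$ is not ready is at most $R^{-3}$.
\end{lemma}

\noindent\textbf{Step 3. Near-ties are much rarer than records.} When $Y_t$ is close to $T_t$, the vector $\theta_t$ need not be close to zero or to a sign vector. It is not enough that such steps are rare, since records are rare too. We use a smoothed record probability as a potential. Between records the threshold $T_t$ rises, and the potential grows in proportion to the probability of a near-tie. At a record it falls by at most $p$. Near-ties are therefore less frequent than records by a factor of order $Lp$. This yields the main estimate.

\begin{lemma}\label{lem:key}
Fix $\lambda\in(0,1)$. There is $R_0$ with the following property. Let $t_0$ be a finite stopping time, and let $R\ge R_0$ be $\cF_{t_0}$-measurable with $T_{t_0}\ge-BR$. Let $t_1$ be the first $t\ge t_0$ at which $w_t$ is not spread, or $\|w_t\|>R$, or $\Lambda_t-\Lambda_{t_0}\ge R$. Then $t_1<\infty$ almost surely, and
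\[
\EE\Big[\sum_{t_0\le t<t_1}\xi_t\,\Big|\,\cF_{t_0}\Big]\le C\sqrt R\,\log^2R .
\]
\end{lemma}

In Appendix~\ref{app:rep} we apply this lemma on consecutive blocks and obtain
\begin{equation}\label{eq:small}
\Lambda_t\to\infty\quad\text{and}\quad\sum_{s<t}\xi_s=o(\Lambda_t)\qquad\text{almost surely on }\cE.
\end{equation}
Theorem~\ref{thm:rep} follows from \eqref{eq:small}. The remaining steps use Assumption~\ref{as:convex}.

\medskip
\noindent\textbf{Step 4. Records raise the margin at the optimal speed.} Under strict convexity, an example of small quantile is close to the unique hardest point. Its sign vector then has inner product at least $\gamma-o(1)$ with that point.

\begin{lemma}\label{lem:gain}
For each $\delta>0$ there are $R_\delta$ and $C_\delta$ such that, whenever $\|w_t\|\ge R_\delta$,
\[
h(\tilde w_{t+1})-h(\tilde w_t)\ge(\gamma-\delta)(\Lambda_{t+1}-\Lambda_t)-C_\delta\,\xi_t .
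\]
\end{lemma}

Define the \emph{size} of the state at time $t$ as $r_t=\max\{\|w_t\|,-T_t/B\}$. The second term measures large gradients that are still remembered. We call the state \emph{$c$-good} if $h(w_t)\ge c\,r_t$.

\begin{lemma}\label{lem:escape}
Fix $c>0$. Suppose that at a stopping time the state is $c$-good and has size $r$. With conditional probability at least $1-Cr^{-1/5}$, the event $\cE$ occurs and $\sum_{s<t}\xi_s=O(\Lambda_t^{3/4})$ as $t\to\infty$.
\end{lemma}

\noindent\textbf{Step 5. Reaching a good state.} From a large state, the record dynamics lead to a good state or to a smaller one. From a bounded state, a suitable finite sequence of batches leads to a good state.

\begin{lemma}\label{lem:large}
Let $\ell=\ell_{\exp}$ and let the learning rate be constant. There is $c>0$ with the following property. From any state of size $r$, with probability at least $1-Cr^{-1/5}$, Adam reaches a state of size at most $r/2$ or a $c$-good state of size at least $r/B$.
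\end{lemma}

\begin{lemma}\label{lem:steer}
Let the learning rate be constant. For either loss and all $r_0,r_1>0$, there is $p_0>0$ with the following property. From any state of size at most $r_0$, with probability at least $p_0$, Adam reaches a $(\gamma/6)$-good state of size at least $r_1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
On $\cE$ we have $\|w_t\|\to\infty$. Lemma~\ref{lem:gain} and \eqref{eq:small} give $h(w_t)\ge(\gamma-o(1))\Lambda_t$, while \eqref{eq:norm} gives $\|w_t\|\le(1+o(1))\Lambda_t$. Since $h(w)\le\gamma\|w\|$ for all $w$, we conclude that
\begin{equation}\label{eq:sim}
\|w_t\|\sim\Lambda_t,\qquad h(w_t)\sim\gamma\Lambda_t .
\end{equation}
Every limit point of $w_t/\|w_t\|$ is thus optimal, which proves (i). Part (iii) is Lemma~\ref{lem:escape} at time zero. For a constant learning rate, Lemmas~\ref{lem:steer} and~\ref{lem:escape} give $\PP(\cE)>0$.

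Now let $\ell=\ell_{\exp}$, and let $r_0$ be large. Starting from any state, apply Lemma~\ref{lem:large} repeatedly, until it produces a good state or the size is at most $r_0$. The sizes at successive applications exceed $r_0$ and decrease by a factor of at least two. The total failure probability is therefore at most $Cr_0^{-1/5}\le1/2$. If the size is at most $r_0$, apply Lemma~\ref{lem:steer} with $r_1=r_0/B$. In either case, Lemma~\ref{lem:escape} then succeeds with probability at least $1/2$. Hence $\PP(\cE\mid\cF_t)\ge p_0/4$ almost surely for every $t$. By L\'evy's zero--one law, $\PP(\cE\mid\cF_t)\to\one_{\cE}$ almost surely, so $\PP(\cE)=1$.
\end{proof}

\section{Conclusion and Future Work}

When one-pass Adam fits a separable distribution with a bounded density, it behaves like a sign perceptron on the hardest examples, at every fixed batch size. Its limit maximizes the $\ell_\infty$-margin when the hardest example is unique, and can be far from optimal otherwise. Three questions remain. The first is when the logistic loss is fitted almost surely from an arbitrary start. The second is how fast the batch size must grow to recover \eqref{eq:kkt} for general supports. The third is whether an analogue of \eqref{eq:law} holds for homogeneous networks.

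\appendix

\section{Proofs for Section~\ref{sec:sketch}}\label{app:lemmas}

We use two elementary facts throughout. For a fixed batch, $Y_t$ is a $B$-Lipschitz function of $w_t$. Also, $-B\|w_t\|\le Y_t\le B\|w_t\|+1$. Whenever a scale $R$ or $r$ appears, we take it sufficiently large. Small values of $r$ in Lemmas~\ref{lem:escape} and~\ref{lem:large} are covered by enlarging $C$.

\subsection{Proof of Lemma~\ref{lem:path}}

From $N_t^2=\beta_2N_{t-1}^2+g_t^2$ we get $\sqrt{\beta_2}N_{t-1}/N_t=\sqrt{1-\theta_t^2}$. Therefore
\begin{equation}\label{eq:urec}
u_t=\rho\sqrt{1-\theta_t^2}\;u_{t-1}+A_0\theta_t .
\end{equation}
As $\|\theta_t\|\le1$, this gives $\|u_t\|\le A$ and $\|u_t\|\le A\rho^{t-t_0+1}+A_0\sum_{s=t_0}^t\rho^{t-s}\|\theta_s\|$. Multiplying by the non-increasing learning rates and summing proves \eqref{eq:usum}. By \eqref{eq:urec} again,
\[
\tilde w_{t+1}-\tilde w_t=A\eta_t\theta_t-\frac{\rho}{1-\rho}\Big[\eta_t\Big(1-\sqrt{1-\theta_t^2}\Big)u_{t-1}+(\eta_t-\eta_{t+1})u_t\Big].
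\]
The remaining claim follows from $1-\sqrt{1-x^2}\le|x|$. \qed

\subsection{Proof of Lemma~\ref{lem:rare}}

Let $t$ be ready, and choose $s\in[t-J,t)$ with $U_s\le L/\sqrt R$. By the definition of $T_t$, we have $T_t\le Y_s+\kappa J$. Since $\|w_t-w_s\|\le A\eta_0J$, we also have $P_t(x)\le P_s(x+CJ)$ for all $x$. By Lemma~\ref{lem:anti}(a), $P_s$ is $(C/R)$-Lipschitz. Thus
\[
P_t(T_t+2L)\le P_t(Y_s+\kappa J+2L)\le U_s+C(J+L)/R\le p/2 .
\]
Step $s$ is not degenerate, so $N_t[k]\ge R^{-8}e^{-Y_s-\kappa J}$ for all $k$. If $Y_t>Y_s+\kappa J+L$, then \eqref{eq:basic} gives $\|\theta_t\|\le bBR^{-12}$. Hence $\EE[\|\theta_t\|\mid\cF_t]\le p$.

When $w_s$ is spread, $P_s$ is continuous, so $U_s$ is uniform on $[0,1]$ given $\cF_s$. By Lemma~\ref{lem:anti}(b), each step is degenerate with conditional probability at most $CR^{-4}$. Successive conditioning bounds the last probability in the lemma by
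\[
(1-L/\sqrt R)^J+CJR^{-4}\le R^{-3}. \qed
\]

\subsection{Proof of Lemma~\ref{lem:key}}

We work conditionally on $\cF_{t_0}$. Replace $t_1$ by $\min\{t_1,t_0+n\}$, so that all sums are finite. Our bounds will not depend on $n$. For a nonnegative sequence $f_t$, write
\[
\tot{f_t}=\EE\Big[\sum_{t_0\le t<t_1}\eta_tf_t\,\Big|\,\cF_{t_0}\Big].
\]
Since $\{t_0\le t<t_1\}\in\cF_t$, we have $\tot{f_t}=\tot{\EE[f_t\mid\cF_t]}$. Define the indicators of an \emph{active} step and of a \emph{near-tie},
\[
X_t=\one\{Y_t<T_t+L\},\qquad D_t=\one\{|Y_t-T_t|<L\},
\]
and let $W=\tot{X_t}$. Note that $\max\{I_t,D_t\}\le X_t\le I_t+D_t$. The definition of $t_1$ gives $\tot{I_t}\le CR$. By \eqref{eq:basic}, throughout the block
\begin{equation}\label{eq:T}
T_t\ge-BR-C,\qquad\text{and}\qquad T_{t+1}\ge T_t+\kappa/2\quad\text{if }X_t=0 .
\end{equation}

\emph{Length of the block.} An inactive step has $T_t\le Y_t\le BR+1$. By \eqref{eq:T}, a run of inactive steps has length at most $CR$. Charge each run to the preceding active step, or to $t_0$. Since the learning rates do not increase,
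\begin{equation}\label{eq:len}
\tot{1}\le CR(1+W).
\end{equation}

\emph{Clean times.} Let $M=\lceil3BR/\kappa\rceil$. Call $t$ \emph{clean} if $t\ge t_0+M$, time $t$ is ready, and no step in $[t-M,t)$ is degenerate. This event belongs to $\cF_t$. Let $\chi_t$ indicate that $t$ is not clean. We claim that
\begin{equation}\label{eq:dirty}
\tot{\chi_t(X_t+\|\theta_t\|+\|u_t\|)}\le CQ,\qquad\text{where }Q=\sqrt R\,L+R^{-2}W .
\end{equation}
The first $J$ steps contribute at most $CJ$ to the terms $X_t+\|\theta_t\|$. By Lemma~\ref{lem:rare}, each further step before $t_0+M$ contributes at most $C(p+R^{-3})$. The first $M$ steps therefore contribute at most $C\sqrt R\,L$, and \eqref{eq:usum} extends this bound to $\|u_t\|$.

For $t\ge t_0+M$, it suffices to bound the total weight of the times that are not clean. Since $\eta_t\le\eta_{t-J}$, Lemma~\ref{lem:rare} bounds the weight of the times that are not ready by $R^{-3}\tot{1}$. Each degenerate step spoils at most $M$ later times, so degenerate steps account for weight at most $CMR^{-4}\tot1$. Together with \eqref{eq:len}, this proves \eqref{eq:dirty}.

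\emph{The update at a clean time.} Let $t$ be clean. The steps before $t-M$ contribute $\beta_2^Me^{-2T_{t-M}}\le Ce^{-4BR}$ to $e^{-2T_t}$. This is less than the contribution of step $t-1$ alone. The last $M$ steps therefore carry at least half of $e^{-2T_t}$. None of them is degenerate, so
\[
\sqrt{\beta_2}\,N_{t-1}[k]\ge\tfrac12R^{-8}e^{-T_t}\qquad\text{for all }k.
\]
Suppose that step $t$ is neither degenerate nor a near-tie, and that at most one member of the batch has $\varphi(\la w_t,z_{t,j}\ra)<T_t+L$. There are two cases.
\begin{itemize}[leftmargin=*]
\item If $Y_t\ge T_t+L$, then $I_t=0$ and $\|\theta_t\|\le CR^8e^{-L}=CR^{-12}$.
\item If $Y_t\le T_t-L$, then $I_t=1$. The other members of the batch contribute at most $bBe^{-2L}e^{-Y_t}<|g_t[k]|$ to coordinate $k$, so $\sign(g_t)=\sigma_t$. By \eqref{eq:basic}, $\sqrt{\beta_2}N_{t-1}[k]\le CR^{-12}|g_t[k]|$. Hence $\|\theta_t-\sigma_t\|\le CR^{-12}$.
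\end{itemize}
By independence within the batch, the conditional probability that two members lie below $T_t+L$ is at most $b^2\,\EE[X_t\mid\cF_t]^2\le b^2p\,\EE[X_t\mid\cF_t]$. Step $t$ is degenerate with conditional probability at most $CR^{-4}$. Using \eqref{eq:len} and \eqref{eq:dirty}, we obtain
\begin{equation}\label{eq:theta}
\tot{\|\theta_t-I_t\sigma_t\|}\le2\tot{D_t}+C(pW+Q).
\end{equation}
In particular $\tot{\|\theta_t\|}\le C(W+Q)$, and \eqref{eq:usum} gives
\begin{equation}\label{eq:u}
\tot{\|u_t\|+\|u_{t-1}\|}\le C(W+Q).
\end{equation}

\emph{Counting near-ties.} Let $\psi$ equal $1$ on $[-\infty,-2L]$, equal $0$ on $[2L,\infty)$, and be linear in between. Set
\[
\Psi_t=\EE[\psi(Y_t-T_t)\mid\cF_t],\qquad d_t=\EE[D_t\mid\cF_t].
\]
Then $0\le\Psi_t\le1$ and $d_t\le4\Psi_t$. At clean times $\Psi_t\le p$, by Lemma~\ref{lem:rare}.

Both $\Psi_t$ and $\Psi_{t+1}$ are integrals over one batch with law $\mu^{\otimes b}$. Suppose that $X_t=0$ and $B\eta_t\|u_t\|\le\kappa/4$. By \eqref{eq:T}, for every batch the argument of $\psi$ is at least $\kappa/4$ smaller in $\Psi_{t+1}$ than in $\Psi_t$. Therefore $\Psi_{t+1}-\Psi_t\ge\kappa d_t/(16L)$. In all other cases we use $\Psi_{t+1}-\Psi_t\ge-\Psi_t$ and $\kappa d_t/(16L)\le\Psi_t$. Combining the cases, at every step
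\[
\frac{\kappa}{16L}\,d_t\le\Psi_{t+1}-\Psi_t+C\Psi_t\big(X_t+\|u_t\|\big).
\]
Summation by parts gives $\sum_{t_0\le t<t_1}\eta_t(\Psi_{t+1}-\Psi_t)\le\eta_0$. With \eqref{eq:dirty} and \eqref{eq:u}, it follows that
\begin{equation}\label{eq:ties}
\tot{D_t}=\tot{d_t}\le CL(pW+Q).
\end{equation}

\emph{Conclusion.} We have $W\le\tot{I_t}+\tot{D_t}\le CR+CL(pW+Q)$. The coefficient of $W$ on the right tends to zero as $R\to\infty$, and $W$ is finite. So $W\le CR$ for large $R$. Then \eqref{eq:theta} and \eqref{eq:ties} give $\tot{\|\theta_t-I_t\sigma_t\|}\le C\sqrt R\,L^2$.

At clean times, $\EE[\|\theta_t\|\mid\cF_t]\le p$ and $I_tU_t\le I_tP_t(T_t)\le pI_t$. As $u_{t-1}$ is bounded and $\cF_t$-measurable, \eqref{eq:dirty} and \eqref{eq:u} give
\[
\tot{\|\theta_t\|\|u_{t-1}\|+I_tU_t}\le Cp(W+Q)+CQ\le C\sqrt R\,L .
\]
The terms $\eta_t-\eta_{t+1}$ sum to at most $\eta_0$. Letting $n\to\infty$ proves the estimate. Finally, $\tot1\le CR^2$ and $\sum_t\eta_t=\infty$ imply that $t_1<\infty$ almost surely. \qed

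\subsection{Proof of Lemma~\ref{lem:gain}}

Take $z'\in H(\tilde w_{t+1})$. By Lemma~\ref{lem:path},
\begin{equation}\label{eq:inc}
h(\tilde w_{t+1})-h(\tilde w_t)\ge\la z',\tilde w_{t+1}-\tilde w_t\ra\ge A\eta_tI_t\big(\gamma-\|z'-z_t\|_1\big)-C\xi_t ,
\end{equation}
where we used $\la z_t,\sigma_t\ra=\|z_t\|_1\ge\gamma$. Since $\|\tilde w_{t+1}-w_t\|\le C$, we have $\la w_t,z'\ra\le h(w_t)+C$.

By Lemma~\ref{lem:cap}, choose $s>0$ such that all caps of depth $s$ have $\ell_1$-diameter at most $\delta$. For large $\|w_t\|$, the point $z'$ lies in the cap $K(w_t,s)$. If $z_t$ lies outside it, then $U_t\ge\pi(s)$. Thus $\|z'-z_t\|_1\le\delta+2BU_t/\pi(s)$ in all cases. Since $\eta_tI_tU_t\le\xi_t$, the lemma follows from \eqref{eq:inc}. \qed

\subsection{Proof of Lemma~\ref{lem:escape}}

We may assume $c\le\gamma/2$. Let $t_0$ be the stopping time and put $\Gamma_t=\Lambda_t-\Lambda_{t_0}$. For $j\ge0$, stage $j$ consists of the times with $(2^j-1)r\le\Gamma_t<(2^{j+1}-1)r$. At the start of stage $j$ we apply Lemma~\ref{lem:key} with $R_j=2^{j+2}r$ and $\lambda=c/(8B)$. The stage \emph{succeeds} if the sum of the $\xi_t$ in that lemma is at most $R_j^{3/4}$. By Markov's inequality it fails with conditional probability at most $CR_j^{-1/5}$.

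Suppose that stages $0,\dots,j$ succeed. Consider a time $t$ from the start of stage $j$ up to and including its end or the lemma's stopping time, whichever comes first. Lemma~\ref{lem:gain} with $\delta=\gamma/2$ and \eqref{eq:norm} give
\[
h(w_t)\ge cr+\tfrac\gamma2\Gamma_t-CR_j^{3/4}\ge c\,2^{j-1}r,\qquad\|w_t\|\le r+\Gamma_t+CR_j^{3/4}\le R_j .
\]
In particular $\|w_t\|\ge h(w_t)/B\ge\lambda R_j$, so $w_t$ is spread. The clock gains less than $R_j$ during the stage. Hence the stage ends before the lemma's stopping time, and so in finite time. Since $Y_t\ge0$ at all these steps, at the start of the next stage we have $e^{-2T_t}\le e^{2Br}+C\le e^{2BR_{j+1}}$. Lemma~\ref{lem:key} therefore applies again.

All stages succeed with probability at least $1-Cr^{-1/5}$. In that case $h(w_t)\to\infty$, and the errors up to stage $j$ sum to $O(R_j^{3/4})$. \qed

\subsection{Proof of Lemma~\ref{lem:large}}

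Put $\Gamma=2(B+2)r/\gamma$, $R=2r+\Gamma$ and $\lambda=r/(8R)$, so that $\lambda$ does not depend on $r$. Run Adam until $\|w_t\|<r/8$ or the clock has gained $\Gamma$. By Lemma~\ref{lem:key}, with probability at least $1-Cr^{-1/5}$ the errors in the lemma's block sum to at most $R^{3/4}$. On this event, \eqref{eq:norm} keeps $\|w_t\|\le R$ during our run. The run therefore ends within that block, at a finite time $t'$, and $T_{t'}\ge-BR-C$.

If the clock has gained $\Gamma$, Lemma~\ref{lem:gain} gives $h(w_{t'})\ge-Br+\gamma\Gamma/2-CR^{3/4}\ge r$. The size lies between $r/B$ and $2R$. The state is thus $c$-good for the constant $c=r/(2R)$.

Otherwise $\|w_{t'}\|<r/8$, and we run $M'=\lceil BR/\kappa\rceil$ more steps. If the norm stays at most $r/3$, then at the end $e^{-2T_t}\le C+Ce^{2Br/3}$, and the size is at most $r/2$.

For the norm to exceed $r/3$, the iterates must travel a distance of at least $r/12-C$ during consecutive times with $\|w_t\|\ge r/4$. By \eqref{eq:usum}, this requires
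\[
\sum_{t'\le t<t'+M'}\|\theta_t\|\,\one\{\|w_t\|\ge r/4\}\ge r/C .
\]
Steps are bounded and $J=O(\sqrt r)$. So each time $t$ that contributes to this sum satisfies $t-J\ge t'$, and $w_{t-J},\dots,w_{t-1}$ are spread. By Lemma~\ref{lem:rare}, the sum has conditional expectation at most $M'(p+R^{-3})\le C\sqrt r\log r$. Markov's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:steer}}

\emph{An optimal combination of signs.} By Assumption~\ref{as:dens}, the points of $K$ with no zero coordinate are dense in $K$. Choose one such point $z^j$ for each sign pattern $\sigma^j$ that occurs among them. For $\bar z\in\conv K$, the ray through $\bar z$ leaves $\conv K$ at a boundary point. By strict convexity this point is extreme, so it belongs to $K$. It is therefore a limit of points with a common pattern $\sigma^j$, and then $\la\sigma^j,\bar z\ra=\|\bar z\|_1\ge\gamma$. By the minimax theorem, some convex combination $\bar w=\sum_j\omega_j\sigma^j$ satisfies $h(\bar w)\ge\gamma$.

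\emph{Repeating one example.} Fix a starting state. We use only batches whose members all equal one of the $z^j$. After one such step, all entries of $N_t$ are positive. From then on their ratios stay below a constant $C_*$, which depends on the starting state. Constants in this paragraph and the next two may depend on $C_*$.

Suppose that $z^j$ is repeated from time $s$ on, so that $g_t=c_tz^j$ with scalars $c_t>0$. Put
\[
x_t=\frac{c_t}{\beta_2^{(t-s+1)/2}\|N_{s-1}\|},\qquad V_t=\sum_{i=s}^tx_i^2,\qquad y_t=\sum_{i=s}^t\rho^{t-i}x_i,\qquad n_k=\frac{N_{s-1}[k]}{\|N_{s-1}\|}\in[1/C_*,1].
\]
Unrolling the moments gives
\begin{equation}\label{eq:steer}
u_t[k]=\frac{A_0\,z^j[k]\,y_t}{(n_k^2+z^j[k]^2V_t)^{1/2}}+O(\rho^{t-s+1}).
\end{equation}
Fix $\delta>0$, and consider the initial period during which $V_t\le1/\delta$. There \eqref{eq:steer} gives $\sum\|u_t\|^2\le C_\delta$. Since $\varphi$ is $1$-Lipschitz, $x_{t+1}\ge x_t(1+\kappa-B\eta_0\|u_t\|)$. Summing this inequality and applying Cauchy--Schwarz gives $\sum x_t\le C_\delta$, and hence $\sum\|u_t\|\le C_\delta$, over the period. The period is finite. Otherwise $u_t\to0$, so $x_t$ would eventually increase, contradicting $V_t\le1/\delta$.

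After this period, $u_t=a_t(\sigma^j+O(\delta))+O(\rho^{t-s+1})$ with $a_t=A_0y_t/\sqrt{V_t}\in[0,A]$. The sum of the $a_t$ diverges. Otherwise $w_t$ would converge, so $x_{t+1}/x_t\to e^\kappa$, and $a_t$ would be bounded away from zero. We can therefore stop the repetition so that its total displacement is $\omega_jS(\sigma^j+O(\delta))+O_\delta(1)$, for any prescribed $S$.

Do this for each $j$ in turn. Choose $\delta$ small and then $S$ large. All iterates along the way have norm at most $2S$, and the last one satisfies $h(w)>\gamma S/2$. The final state thus lies in the open set where $h(w_t)>\gamma r_t/6$ and $r_t>r_1$.

\emph{Uniformity.} With a constant learning rate, $(w_t,u_{t-1},N_{t-1},e^{-T_t})$ is a time-homogeneous Markov chain, and the states of size at most $r_0$ lie in a compact set. By \eqref{eq:basic} and \eqref{eq:urec}, the transition is continuous in the state and the batch wherever $g_t$ has no zero entry. So the sequence constructed above still reaches the open set under small changes of the starting state and the samples. Every neighborhood of a point of $K$ has positive $\mu$-measure. A finite cover of the compact set now gives $p_0>0$. \qed

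\section{Proofs of Theorem~\ref{thm:rep} and the Corollaries}

\subsection{Proof of Theorem~\ref{thm:rep}}\label{app:rep}

We first prove \eqref{eq:small}. Take $\lambda=1/4$ and a large $R_0$. On $\cE$ we eventually have $Y_t\ge0$, and so $\limsup_te^{-2T_t}\le1/(1-\beta_2)$. Thus $\cE$ is the union over $n$ of the events
\[
\cE_n=\cE\cap\{h(w_t)\ge BR_0\text{ and }T_t\ge-BR_0\text{ for all }t\ge n\}.
\]
Fix $n$, and divide the times from $n$ on into blocks $j=1,2,\dots$. If block $j$ starts at time $s$, set $R_j=2\|w_s\|$. End the block at the stopping time of Lemma~\ref{lem:key}, or earlier if its errors $\xi_t$ add up to at least $R_j$. Abandon the construction if $h(w_s)<BR_0$ or $T_s<-BR_0$ at the start of a block. On $\cE_n$ this never happens, and $R_j\to\infty$.

Let $Z_j$ be the sum of the $\xi_t$ in block $j$, and let $\bar Z_j$ be its conditional expectation at the start of the block. Then $Z_j\le2R_j$ and $\bar Z_j\le R_j^{2/3}$. Put $S_j=\sum_{i\le j}R_i$. The conditional variances of the martingale $\sum_j(Z_j-\bar Z_j)/S_j$ sum to at most
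\[
\sum_j\frac{2R_j^{5/3}}{S_j^2}\le\sum_j\frac{2R_j}{S_j^{4/3}}\le C .
\]
The martingale therefore converges almost surely. By Kronecker's lemma and $R_j\to\infty$, we get $\sum_{i\le j}Z_i=o(S_j)$ almost surely on $\cE_n$.

On $\cE_n$, block $j$ ends only when the clock has gained $R_j$, or $Z_j\ge R_j$, or the norm has changed by at least $R_j/4$. By \eqref{eq:norm}, in each case the clock gains at least $R_j/5-CZ_j$. Also $R_j\le3R_{j-1}$, so $S_j\le4S_{j-1}$. For $t$ in block $j$ we conclude that $\Lambda_t\ge S_j/20-o(S_j)$ and $\sum_{s<t}\xi_s=o(S_j)$. This proves \eqref{eq:small}.

Summing the increments in Lemma~\ref{lem:path} now gives the formula for $w_t$. By Lemma~\ref{lem:cap}, $\Delta_t\le\delta+2BU_t/\pi(\delta)$ for every $\delta>0$. Hence $\sum_{s<t}\eta_sI_s\Delta_s\le\delta\Lambda_t/A+o(\Lambda_t)$, and $\delta$ is arbitrary. \qed

\subsection{Proof of Corollary~\ref{cor:limit}}

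Let $\sigma\in\{\pm1\}^d$ lie outside $\Sign(H(\hat w))$. The closed orthant of $\sigma$ then misses $H(\hat w)$. By compactness, $\la\hat w,z\ra-h(\hat w)$ is bounded away from zero on the part of $K$ in this orthant. So for large $s$, the equality $\sigma_s=\sigma$ forces $\Delta_s$ to exceed a fixed positive number. By Theorem~\ref{thm:rep}, such records carry a vanishing fraction of $\Lambda_t$. It follows that every limit point of the bounded sequence $w_t/\Lambda_t$ lies in $\conv(\Sign(H(\hat w)))$. Each limit point has the form $c\hat w$ with $c\in[0,1]$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Let $\alpha=(d+1)/2$ and $\tau(R)=R^{\alpha/(\alpha+1)}$, so that $(\tau(R)/R)^\alpha=1/\tau(R)$. A cap of small depth $s$ in an ellipsoid has diameter $O(\sqrt s)$ and volume $\Theta(s^\alpha)$, uniformly in its direction. By our assumption on the density, its mass is also $\Theta(s^\alpha)$.

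We work on $\cE$. By \eqref{eq:sim}, Adam visits $(\gamma/2)$-good states of arbitrarily large size. Apply Lemma~\ref{lem:escape} at the first such state of size at least $r$, and let $r\to\infty$. This shows that $\sum_{s<t}\xi_s=O(\Lambda_t^{3/4})$ almost surely on $\cE$.

\emph{Height of the threshold.} Let $R\le Ct$ be a large power of two, and let $J'=\lceil C'\tau(R)\log t\rceil$. While $\|w_s\|\le R$, each step satisfies $\la w_s,z_s\ra\le h(w_s)+\tau(R)$ with conditional probability at least $1/(C\tau(R))$. For large $C'$, the probability that the norm stays at most $R$ on $[t-J',t)$ and no such step occurs is at most $t^{-3}$. A union bound over the $O(\log t)$ values of $R$ and the Borel--Cantelli lemma rule this out for all large $t$.

Take the least such $R\ge\max_{s\le t}\|w_s\|$, which is of order $\Lambda_t$. For the step $s$ just found, $T_t\le Y_s+\kappa J'$ and $\|w_t-w_s\|\le CJ'$. Therefore, for all large $t$,
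\begin{equation}\label{eq:height}
T_t\le\varphi(h(w_t))+C\tau(\Lambda_t)\log t,\qquad h(w_t)\ge0,\qquad\|w_t\|\ge\Lambda_t/2\ge1 .
\end{equation}
Since $\varphi'\ge1/2$ on $[0,\infty)$, every record at such a time has $\Delta_t\le C\tau(\Lambda_t)\log t/\Lambda_t$.

\emph{Upper bound on the clock.} Let $G_t\in\cF_t$ be the event \eqref{eq:height}. On $G_t$, the bound on cap masses gives $\EE[I_t\mid\cF_t]\le C(\log t)^\alpha/\tau(\Lambda_t)$. For every $\delta>0$, the series
\[
\sum_{t\ge2}t^{-(1-a+\delta)}\,\eta_t\,\tau(\Lambda_t)\,I_t\one_{G_t}
\]
therefore has finite expectation. By Kronecker's lemma, $\sum_{s<t}\tau(\Lambda_s)(\Lambda_{s+1}-\Lambda_s)\le t^{1-a+o(1)}$. The clock has bounded increments, so $\Lambda_t\tau(\Lambda_t)\le t^{1-a+o(1)}$.

\emph{Lower bound on the clock.} By \eqref{eq:basic},
\[
T_{s+1}-T_s=\kappa-\tfrac12\log\big(1+e^{2(T_s-Y_s)}\big).
\]
At a late record, the subtracted term is at most $C\tau(\Lambda_s)\log s$, by \eqref{eq:height} and $Y_s\ge\varphi(h(w_s))$. At any other step, $\|g_s\|_1\ge\gamma e^{-Y_s}$ and $\|N_s\|\le2bBe^{-T_s}$. The subtracted term is then at most $e^{T_s-Y_s}\le C\|\theta_s\|\le C\xi_s/\eta_s$. Sum over $s\in[t,2t)$ and use $T_{2t}-T_t\le C\Lambda_{2t}$. This gives
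\[
\kappa t\le C\,\Lambda_{2t}\,\tau(\Lambda_{2t})\,(\log t)/\eta_{2t}.
\]
Since $\Lambda\tau(\Lambda)=\Lambda^{(2d+4)/(d+3)}$, the two bounds yield $\Lambda_t=t^{(1-a)(d+3)/(2d+4)+o(1)}$.

\emph{Loss and margin.} We have $\cR(w_t)\le e^{-h(w_t)}$. The cap of depth $1/\|w_t\|$ gives $\cR(w_t)\ge\Lambda_t^{-\alpha}e^{-h(w_t)}/C$. Hence $\log(1/\cR(w_t))\sim\gamma\Lambda_t$, which is the first claim.

At a late record, both points in \eqref{eq:inc} lie in a cap of depth $C\tau(\Lambda_t)\log t/\Lambda_t$. So $\|z'-z_t\|_1\le C\Lambda_t^{-1/(d+3)}\sqrt{\log t}$. Summing \eqref{eq:inc} and using \eqref{eq:norm}, we obtain
\[
\gamma-\frac{h(w_t)}{\|w_t\|}=O\Big(\Lambda_t^{-1/(d+3)}\sqrt{\log t}+\Lambda_t^{-1/4}\Big).
\]
Substituting the growth rate of $\Lambda_t$ gives the second claim. \qed

\section{Technical Lemmas}

\begin{lemma}\label{lem:anti}
(a) Suppose that $w_t\ne0$ and, for the logistic loss, that $h(w_t)\ge0$. Then $P_t$ is $(C/\|w_t\|)$-Lipschitz.
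(b) For every $w_t$ and $\zeta\in(0,1)$,
\[
\PP\Big(\min_k|g_t[k]|\le\zeta e^{-Y_t}\,\Big|\,\cF_t\Big)\le C\sqrt\zeta .
\]
\end{lemma}

\begin{proof}
(a) Integrating first over a coordinate where $|w_t[k]|$ is largest shows that $\la w_t,z\ra$ has density at most $C/\|w_t\|$. On its range $\varphi'\ge1/2$. Taking the minimum of $b$ copies multiplies the bound on the density by at most $b$.

(b) Take a union bound over $k$ and over the index $j$ of the hardest example. Fix the other examples and all coordinates of $z_{t,j}$ except $x=z_{t,j}[k]$. Put $\omega=w_t[k]$. Dividing $g_t[k]$ by $-\ell'(\la w_t,z_{t,j}\ra)$ gives a function
\[
f(x)=x+c_0+c_1e^{\omega x},\qquad c_0c_1\ge0 ,
\]
where $c_0=0$ for the exponential loss. As the density is bounded, it suffices to show that $S=\{x\in[-B,B]:|f(x)|\le\zeta\}$ has length at most $C\sqrt\zeta$.

The derivative $f'$ is monotone. Each of the intervals $\{f'\ge1/2\}$ and $\{f'\le-1/2\}$ meets $S$ in length at most $4\zeta$. On the remaining interval, $|c_1\omega e^{\omega x}|\ge1/2$. If that interval contains a point of $S$, then $|c_1e^{\omega x}|\le B+1$ at this point, so $|\omega|\ge1/(2B+2)$. Then $|f''|\ge1/(4B+4)$ on the whole interval. The part of it where $|f'|\le\sqrt\zeta$ has length at most $C\sqrt\zeta$, and the rest meets $S$ in length at most $4\sqrt\zeta$.
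\end{proof}

For $w\ne0$, the \emph{cap of depth $s$} is $K(w,s)=\{z\in K:\la w,z\ra\le h(w)+s\|w\|\}$.

\begin{lemma}\label{lem:cap}
For every $s>0$, the number $\pi(s)=\inf_{w\ne0}\mu(K(w,s))$ is positive, and $\Delta_t>s$ implies $U_t\ge\pi(s)$. Under Assumption~\ref{as:convex}, the diameter of $K(w,s)$ tends to zero as $s\to0$, uniformly in $w$.
\end{lemma}

\begin{proof}
Cover $K$ by finitely many open $\ell_1$-balls of radius $s/2$ centered in $K$. Each has positive mass. A ball that contains a point of $H(w)$ meets $K$ only inside $K(w,s)$. Hence $\pi(s)>0$. If $\Delta_t>s$, then any batch with a member in $K(w_t,s)$ has a smaller value of $Y$ than $Y_t$, so $U_t\ge\pi(s)$.

If the last claim failed, compactness would give a vector $w$ with $\|w\|=1$ and two distinct points of $H(w)$. The segment between them would lie in the boundary of $\conv K$.
\end{proof}

\end{document}
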